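# Mirror Averaging Is an Exact Penalty: Stochastic Bregman PDMM Adapts to Sparse and Low-Rank Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the probability simplex, the stochastic Bregman parallel direction method of multipliers (BPDMM) is observed to run much faster with entropic than with quadratic augmentation. Its $O(1/T)$ bound does not explain this, because the bound contains the Euclidean norm of a Lagrange multiplier, which can be of order $\sqrt n$ in dimension $n$. In this paper, we show that the entropic method does not need a Lagrange multiplier: mirror averaging acts as an exact penalty in the directions that the solution does not use. For nonsmooth convex objectives in which all but $s$ coordinates, or eigendirections, are suboptimal by a fixed margin, we obtain the rate $O((\ln n+\sqrt{s\ln n})/T)$. The penalty threshold for this rate is sharp up to a constant. We also give a linear problem that the method solves to fixed accuracy in $O(\ln n)$ iterations, without approaching any Lagrange multiplier, while quadratic augmentation and the entropic Chambolle–Pock method need $\Omega(\sqrt n)$.

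## I. Introduction

Consider $m\ge2$ nodes of a connected undirected graph that cooperate to solve

$$
\underset{u\in\mathcal X}{\text{minimize}}\quad F(u)=\frac1m\sum_{i=1}^m f_i(u), \tag{1}
$$

where only node $i$ knows the convex function $f_i$. We take $\mathcal X$ to be a convex set of probability vectors, or of density matrices, of large dimension $n$. Such problems arise when agents must agree on a policy, a mixture of models or a covariance structure, and their solutions are often sparse or of low rank.

Multiplier methods solve (1) by alternating local optimization with integration of the disagreement between neighbors [4]. Wang and Banerjee [3] replaced the quadratic augmentation in such methods by a Bregman divergence. Yu, Açıkmeşe and Mesbahi [2] brought this idea to networks through mirror averaging, which gives BPDMM. Yu and Açıkmeşe [1] then showed that a random subset of nodes suffices at each iteration. Their experiments on the simplex show a large gain from the entropic mirror map.

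The existing theory leaves this gain unexplained. The factor $n/\ln n$ reported in [2], [3] compares upper bounds on an objective evaluated at points that need not agree. Passing to $F$ at a single point requires a consensus bound, and that bound contains $\|\mu^\star\|_2$, where $\mu^\star$ is a Lagrange multiplier. For objectives that are Lipschitz in $\ell_1$, this norm can be of order $\sqrt n$ even when the solution is a vertex. The same term occurs in Bregman primal-dual methods [5], [6], whose tuned rate is $O(\sqrt{n\ln n}/T)$. Methods that are optimal in Euclidean geometry [7] pay $\sqrt n$ through the Lipschitz constant. Distributed dual averaging [8] is logarithmic in $n$, but its rate is $T^{-1/2}$.

In this paper, we ask whether stochastic BPDMM has to find a Lagrange multiplier at all. With the entropy it does not, and this has four consequences for the unmodified algorithm of [1].

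- Its $O(1/T)$ rate depends on the number $s$ of nearly optimal directions, and only logarithmically on $n$ (Theorem 1). The same inequality contains both rates above as extreme cases.
- For linear costs, the setting of the experiments in [1], the last iterate converges exponentially for every penalty parameter, with an exact exponent (Theorem 2).
- Both the entropy and the mirror averaging are needed. Without either, the iteration count can grow from $\ln n$ to $\sqrt n$ (Theorem 3).
- The penalty threshold cannot be lowered by more than a constant factor (Theorem 4).

Several earlier results are related. Area convexity [9], [10] gives the rate $\ln n/T$ for box-simplex and box-spectraplex games without a margin. It uses different algorithms, which change the geometry of a box-constrained dual variable. Here the dual update stays Euclidean, and the objectives are arbitrary convex functions that are Lipschitz in the trace norm. Fast decay of inactive coordinates under entropic steps is known for centralized methods [11] and for geometric pooling of beliefs without multipliers [12], which is the closest precedent for Theorem 2. Our margin condition is a form of strict complementarity, as in [16]. We also borrow two ideas: bounding a difference of means by a Hellinger distance times the square root of a small mass, as in [13], and the fact that an augmenting function with a kink gives an exact penalty [14, Ch. 11].

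Section II fixes notation. Section III recalls the algorithm and identifies its penalty function. Section IV gives the convergence results, Section V the lower bounds, and Section VI concludes.

## II. Preliminaries and Background

### A. Notation

We work with real symmetric $n\times n$ matrices, $n\ge2$. Let $\langle a,b\rangle=\operatorname{tr}(ab)$, and let $\|a\|_q$ be the $\ell_q$ norm of the singular values of $a$. A vector $u$ with entries $u[k]$ is identified with a diagonal matrix, and a function of vectors is applied to a matrix through its diagonal. The *spectraplex* is the set of positive semidefinite matrices with unit trace. Its diagonal elements form the *simplex*.

A *stack* $x=(x_1,\dots,x_m)$ holds one matrix per node, and $\hat x=\frac1m\sum_i x_i$ is its mean. For stacks, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2^2$ are summed over the nodes. An $m\times m$ matrix acts on the node index, and $\dagger$ denotes the pseudoinverse.

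### B. Mirror maps and Bregman divergence

Let $B(u,v)=\phi(u)-\phi(v)-\langle\nabla\phi(v),u-v\rangle$. Our main mirror map is the negative entropy $\phi_1(u)=\operatorname{tr}(u\ln u)$. On the simplex we compare it with
$$\phi_p(u)=\frac{1}{p(p-1)}\sum_k u[k]^p,\qquad 1<p\le2.$$
On these domains,

$$
B(u,v)\ge\tfrac12\|u-v\|_2^2\quad(1\le p\le2),\qquad
B(u,v)\ge\|u^{1/2}-v^{1/2}\|_2^2\quad(p=1). \tag{2}
$$

A proof is recalled in the Appendix.

Let $h$ be convex and finite, and let $u^+$ minimize $H=h+\sum_j\alpha_jB(\cdot,v_j)$ over $\mathcal X$, where $\alpha_j\ge0$ and $\sum_j\alpha_j>0$. The three-point inequality [15] states that

$$
H(u^+)+\Big(\sum_j\alpha_j\Big)B(u,u^+)\le H(u),\qquad u\in\mathcal X. \tag{3}
$$

For the entropy, $u^+$ is positive definite whenever $\mathcal X$ contains a positive definite matrix.

### C. Graphs and multipliers

Let $P$ be a symmetric, stochastic, irreducible and positive semidefinite matrix supported on the graph. Put $Q=I-P$, and let $\lambda\in(0,1]$ be the smallest nonzero eigenvalue of $Q$. For any stacks $v,z$,

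$$
\sum_{i,j}P_{ij}\|v_i-z_j\|_2^2\ \ge\ \langle z,Qz\rangle\ \ge\ \max\Big\{\|Qz\|_2^2,\ \lambda\sum_i\|z_i-\hat z\|_2^2\Big\}. \tag{4}
$$

Indeed, the left side is smallest at $v=Pz$, where it equals $\langle z,(I-P^2)z\rangle$, and $I-P^2\succeq Q\succeq Q^2$.

Let $x^\star$ solve (1), with value $F^\star$. For $u\in\mathcal X$, define
$$\ell_u(x,\mu)=\sum_i\big(f_i(x_i)-f_i(u)\big)+\langle\mu,Qx\rangle,\qquad \ell=\ell_{x^\star}.$$
A stack $\mu$ is a *Lagrange multiplier* for the constraint $Qx=0$ if $\ell(x,\mu)\ge0$ for all $x\in\mathcal X^m$.

## III. Mirror Averaging as a Penalty

We first recall the method of [1], initialized with $\mu^0=\tau Qx^0$. If every node is always selected, it is the BPDMM of [2].

> **Algorithm 1: stochastic BPDMM [1]**
>
> **Input:** $\rho,\tau>0$, positive definite $x_i^0\in\mathcal X$, and $\mu^{-1}=0$.
>
> **For** $t=0,1,2,\dots$
>
> (a) *Disagreement integration.* Set $\mu^t=\mu^{t-1}+\tau Qx^t$.
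>
> (b) *Mirror averaging.* Draw a set $\mathcal S_{t+1}$ of nodes. For $i\in\mathcal S_{t+1}$, set
> $$y_i^t=\arg\min_{y\in\mathcal X}\ \sum_jP_{ij}B(y,x_j^t).$$
>
> (c) *Local optimization.* For $i\in\mathcal S_{t+1}$, set
> $$x_i^{t+1}=\arg\min_{u\in\mathcal X}\ f_i(u)+\langle(Q\mu^t)_i,u\rangle+\rho B(u,y_i^t).$$
> The other nodes keep $x_i^{t+1}=x_i^t$.

The optimal values in step (b) define a penalty on disagreement,

$$
J(x)=\sum_i\min_{y\in\mathcal X}\sum_jP_{ij}B(y,x_j).
$$

By (2), (4) and the choice $y=u$,

$$
\tfrac12\|Qx\|_2^2\le J(x)\le D_u(x):=\sum_iB(u,x_i),\qquad u\in\mathcal X. \tag{5}
$$

The analyses in [1], [2] use $J$ only through the quadratic lower bound in (5). We will see that convergence requires only a stack $\mu$ for which $\ell(\cdot,\mu)$ plus a suitable multiple of $J$ is nonnegative.

For $p>1$ this is no relaxation. Let $x^\epsilon_i=x^\star+\epsilon(x_i-x^\star)$. Then $\ell(x^\epsilon,\mu)\le\epsilon\,\ell(x,\mu)$ by convexity, while $J(x^\epsilon)\le D_{x^\star}(x^\epsilon)=o(\epsilon)$. Hence $\ell+cJ\ge0$ forces $\ell\ge0$.

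The entropy behaves differently, because $a\ln(a/b)-a+b$ is homogeneous of degree one. Two nodes that place masses $\epsilon a\ne\epsilon b$ on a coordinate pay a penalty of order $\epsilon$, which is the order of the cost that they could save. This raises two questions.

- In which directions can this penalty replace a multiplier, and how large must $\rho$ be?
- Does the replacement change the number of iterations, or only the bound?

## IV. Convergence

This section answers the first question. Each result is followed by a sketch, and complete proofs are in the Appendix.

**Assumption 1.**

(a) $\mathcal X$ is a closed convex subset of the spectraplex that contains a positive definite matrix. If $\phi=\phi_p$ with $p>1$, then $\mathcal X$ is the simplex.

(b) Each $f_i$ is convex and $L$-Lipschitz with respect to $\|\cdot\|_1$ on the symmetric matrices.

(c) $P$ is as in Section II-C.

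(d) The sets $\mathcal S_t$ are independent and uniform among the subsets of size $\omega m$, where $0<\omega\le1$.

Our upper bounds hold for all step sizes up to the one used in the experiments of [1]:

$$
0<\tau\le\frac{\omega\rho}{4-2\omega}. \tag{6}
$$

We start from the Lyapunov function of [1], centered at an arbitrary pair $(u,\mu)$ in place of a saddle point:

$$
V(t)=\ell_u(x^t,\mu^{t-1})+\rho D_u(x^t)+\frac{\omega}{2\tau}\|\mu^{t-1}-\mu\|_2^2 .
$$

Let $\mathbb E_t$ denote expectation given $\mathcal S_1,\dots,\mathcal S_t$.

**Lemma 1.** *Let Assumption 1 hold with $\phi=\phi_p$, $1\le p\le2$. For every $u\in\mathcal X$ and every stack $\mu$,*

$$
\mathbb E_tV(t+1)\le V(t)-\omega\ell_u(x^t,\mu)-\omega\rho J(x^t)+\big(1-\tfrac\omega2\big)\tau\|Qx^t\|_2^2. \tag{7}
$$

*If (6) holds, then*

$$
\mathbb E_tV(t+1)\le V(t)-\omega\Big(\ell_u(x^t,\mu)+\frac\rho2J(x^t)\Big), \tag{8}
$$

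$$
V(t)\ge\ell_u(x^t,\mu)+\frac{\omega}{4\tau}\|\mu^{t-1}-\mu\|_2^2. \tag{9}
$$

The argument is that of [1], except that we keep the term $J$.

For the rest of this section, $\phi$ is the entropy. Let $\Pi$ be an orthogonal projector on $\mathbb R^n$, which marks the directions that we regard as inactive. Define

$$
\delta=\frac{32L^2}{\lambda\rho},\qquad s=n-\operatorname{rank}\Pi,\qquad
\eta=\max_{u\in\mathcal X}\big\{\delta\langle\Pi,u\rangle-F(u)+F^\star\big\}. \tag{10}
$$

Then $0\le\eta\le\delta$. The case $\eta=0$ means that mass in the marked directions costs at least $\delta$ per unit. The mass and the disagreement in these directions are

$$
M(x)=\sum_i\langle\Pi,x_i\rangle,\qquad A(x)=\sum_i\|\Pi(x_i-\hat x)\Pi\|_1 .
$$

**Lemma 2 (Exact penalty).** *For every stack $x\in\mathcal X^m$ of positive definite matrices,*

$$
LA(x)\le4L\sqrt{M(x)J(x)/\lambda}\le\frac\delta2M(x)+\frac\rho4J(x).
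$$

The proof applies (4) to the square roots $x_i^{1/2}$. Factoring a difference of squares then produces the mass $M$ where a comparison of norms would produce the dimension $n$.

Lemma 2 allows us to delete the marked block of a multiplier.

**Lemma 3 (Truncated multiplier).** *Under Assumption 1 there are stacks $g$ and $\mu^\circ$ with $\|g_i\|_\infty\le L$ and*
$$\|\mu^\circ\|_2^2\le 2msL^2/\lambda^2$$
*such that the following holds. Define the convex function*
$$G(x)=\sum_i\big(f_i(x_i)-\langle g_i,x_i-\hat x\rangle\big)-mF^\star+m\eta .$$
*For every $x$ as in Lemma 2, we have $G(x)\ge\delta M(x)$, $\ \ell(x,\mu^\circ)\ge-6mL$, and*

$$
\ell(x,\mu^\circ)+\frac\rho2J(x)+m\eta\ \ge\ R(x):=\frac12G(x)+\frac\rho4J(x)\ \ge\ LA(x). \tag{11}
$$

Here $g$ is a stack of subgradients, and $\mu^\circ$ balances only the parts $g_i-\Pi g_i\Pi$, which have rank at most $2s$. The parts left unbalanced cost at most $LA(x)$.

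To state the main result, let $\bar x^T=\frac1T\sum_{t=0}^{T-1}x^t$, let $\bar u^T$ be its mean over the nodes, and let $\Theta=\max_iB(x^\star,x_i^0)$. If all nodes start at the point of $\mathcal X$ with maximal entropy, then $\Theta\le\ln n$.

**Theorem 1 (Adaptive rate).** *Let Assumption 1 and (6) hold, and run Algorithm 1 with the entropy. For every $T\ge1$ and every orthogonal projector $\Pi$, put*

$$
\varepsilon_T=\frac{8L+\rho\Theta}{\omega T}+\frac{sL^2}{\tau\lambda^2T}+\eta .
$$

*Then*

$$
\frac1m\sum_i\mathbb E\big[F(\bar x_i^T)-F^\star\big]\le20\,\varepsilon_T,\qquad
\frac Lm\sum_i\mathbb E\|\bar x_i^T-\bar u^T\|_1\le6\,\varepsilon_T, \tag{12}
$$

*and $\mathbb E\|\mu^{T-1}\|_2^2\le12\,m\tau T\varepsilon_T$.*

The proof centers $V$ at $(x^\star,\mu^\circ)$. Summing (8) bounds $\sum_t\mathbb ER(x^t)$, which controls the disagreement inside the marked block. The remaining disagreement has rank at most $2s$, and it is controlled by the identity $Q\bar x^T=\mu^{T-1}/(\tau T)$.

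The algorithm does not use $\Pi$, so (12) holds for the best projector. Suppose that $\Theta\le\ln n$, that (6) holds with equality, and that $\rho$ is tuned. Then $\Pi=0$ gives $O(L\sqrt{n\ln n}/(\omega\lambda T))$, and $\Pi=I$ gives $O(L\sqrt{\ln n/(\omega\lambda T)})$. In $n$ and $T$, these are the two known rates from Section I. Intermediate projectors can improve on both.

We say that (1) has *margin $\Delta>0$ outside $s$ directions* if some $\Pi$ of rank $n-s$ satisfies

$$
F(u)-F^\star\ge\Delta\langle\Pi,u\rangle,\qquad u\in\mathcal X. \tag{13}
$$

On the simplex or the spectraplex, take a subgradient of $F$ that certifies optimality of $x^\star$. Then (13) holds if all but $s$ of its eigenvalues exceed the smallest one by at least $\Delta$. Under (13), every $\rho\ge32L^2/(\lambda\Delta)$ gives $\eta=0$, and substitution yields the following.

**Corollary 1 (Iteration complexity).** *In Theorem 1, assume (13) and $\Theta\le\ln n$. Take*
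$$\rho=\frac L\lambda\max\Big\{\frac{32L}\Delta,\ \sqrt{\frac s{\ln n}}\Big\},\qquad \tau=\frac{\omega\rho}{4-2\omega}.$$
*Then both errors in (12) are*

$$
O\left(\frac{L}{\omega\lambda T}\Big(\frac L\Delta\ln n+\sqrt{s\ln n}\Big)\right),
$$

*with an absolute implied constant.*

The experiments in [1] use linear costs and $\rho=1$, which is far below this threshold. For linear costs, however, no threshold is needed.

**Theorem 2 (Linear costs).** *Let Assumption 1 and (6) hold. Let $\mathcal X$ be the simplex and $f_i(u)=\langle c_i,u\rangle$, and run Algorithm 1 with the entropy from $x_i^0=\mathbf 1/n$. Then, for $t\ge1$,*

$$
x_i^t\propto\exp\Big(-\frac{\omega t\,\hat c+\xi_i^t}{\rho}\Big),\qquad \mathbb E\max_i\|\xi_i^t\|_\infty\le C\sqrt t, \tag{14}
$$

*where $C$ depends only on $m,\lambda,\omega,L,\rho$, and in particular not on $n$.*

*Suppose that $\hat c$ is not constant, and let $\Delta$ be the gap between its two smallest distinct entries. With probability at least $1-4C/(\omega\Delta\sqrt t)$, all nodes satisfy*
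$$F(x_i^t)-F^\star\le2Ln\,e^{-\omega\Delta t/(2\rho)}.$$
*Moreover, $-t^{-1}\ln(F(x_i^t)-F^\star)\to\omega\Delta/\rho$ in probability.*

The proof observes that $\mu+\rho\ln x$ follows a linear averaging recursion whose inputs are bounded independently of $n$. Lemma 1 shows separately that $\mu^t$ grows at most like $\sqrt t$.

Thus $O(\ln(n/\epsilon))$ iterations give accuracy $\epsilon$ with any fixed confidence. The exponent is proportional to $\omega$, in agreement with the trend in [1, Fig. 2], and it depends on neither the graph nor $\tau$.

## V. Examples and Lower Bounds

We answer the second question of Section III with examples that can be analyzed exactly. Let $m=2$ and $P_{12}=\lambda/2$. Let $\mathcal X$ be the simplex of dimension $n=2N+1\ge5$, with coordinates $0,\dots,2N$ and vertices $e_k$. Define

$$
a=(0,\underbrace{1,\dots,1}_{N},\underbrace{-1,\dots,-1}_{N}).
$$

In the first example, $\lambda=1$, $x_i^0=\mathbf 1/n$, and the costs are linear:

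$$
c_1=\tfrac13(\mathbf 1-e_0)-\tfrac23a,\qquad c_2=\tfrac13(\mathbf 1-e_0)+\tfrac23a. \tag{15}
$$

Each node prefers $N$ options that the other dislikes, and the compromise $e_0$ is optimal. Here $F(u)=(1-u[0])/3$ and $F^\star=0$, so we may take $L=1$, $s=1$ and $\Delta=1/3$.

**Theorem 3 (Separation).** *Consider (15) with $\omega\in\{1/2,1\}$ and $T\ge1$.*

*(a) With the entropy, $\rho=96$ and $\tau=\omega\rho/(4-2\omega)$, the errors in (12) are $O(\ln n/T)$, and $\sup_t\mathbb E\|\mu^t\|_2^2=O(\ln n)$. Yet every Lagrange multiplier satisfies $\|\mu\|_2^2\ge2(n-1)/9$.*

*(b) Let $\phi=\phi_p$ with $1<p\le2$, let $\rho>0$ be arbitrary, and let $\tau\le\omega\rho/(2-\omega)$. If*
$$T\le\frac{p-1}{768}\,N^{\min\{1/2,\;p-1\}},$$
*then $\mathbb EF(\hat x^t)\ge1/6$ for all $t\le T$.*

*(c) Keep the entropy, but replace mirror averaging by $y_i^t=x_i^t$. Use either $\mu^t$ or $2\mu^t-\mu^{t-1}$ in the local step, with any $0<\tau\le\rho$. If $T\le\sqrt{N/6}$, then $F(\hat x^t)\ge1/6$ for all $t\le T$.*

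The reason is that the unit mass of a node is spread over $N$ coordinates, so each entry of its multiplier changes by only $O(\tau/N)$ per iteration. Speeding this up requires a large $\rho$, which slows the primal variable.

Since $F$ is linear, the lower bounds also hold for time averages. For $p=2$, part (b) covers the whole step size range of [1]. Part (c) includes the Bregman method of Chambolle and Pock [5].

Part (a) with $\omega=1$ shows that, for large $n$, no limit point of $\mu^t$ is a Lagrange multiplier. The assertion in [2, Theorem 1] that the primal-dual pair converges to a KKT point therefore fails for the dual variable. The inequalities proved there are not affected.

The second example shows that the threshold on $\rho$ is necessary for nonsmooth objectives. For $0<\gamma\le1/2$, let

$$
f_{1,2}(u)=\big|\langle a,u\rangle\mp\gamma(1-u[0])\big|+\frac\gamma2\Big|u[0]-\frac1n\Big|,\qquad x^0_{1,2}=\frac{\mathbf 1\pm\gamma a}{n}. \tag{16}
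$$

**Theorem 4 (Sharpness).** *Example (16) has $L=1$, $x^\star=e_0$, $\Theta=\ln n$, and margin $\gamma/2$ outside one direction. Suppose that*

$$
\gamma\le\min\Big\{\frac1{8\rho\lambda},\ \frac{n}{4\tau\lambda^2T}\Big\}.
$$

*Then Algorithm 1 with the entropy has $x^t=x^0$ for all $t\le T$, whichever nodes are selected. The error at each node is at least $\gamma/3$.*

Each node sits at a kink of its own objective, and the combined pull of the averaging and the multiplier is too weak to move it.

Up to constants, the two terms in the minimum are the term $\eta$ of Theorem 1 for $\Pi=I$ and its multiplier term for $\Pi=0$. If $\rho\lambda\ge1/4$ and (6) holds, the choice $\gamma=1/(8\rho\lambda)$ gives margin $\delta/512$ and stalls the method for $4n$ iterations. With margin $\delta$, by contrast, the dependence on $n$ is logarithmic. The rate of Corollary 1 for $s=1$ also cannot be improved by tuning.

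**Corollary 2.** *Let $m=2$, $\omega=1$, $0<\Delta\le1/4$ and $T\le n$. For every $0<\tau\le\rho$ there is an instance with $L=1$, $\Theta=\ln n$ and margin $\Delta$ outside one direction, on which the entropic method satisfies*

$$
F(\bar x_i^T)-F^\star\ge\min\Big\{\frac{2\Delta}3,\ \frac{\ln(n-1)}{32\lambda\Delta T}\Big\},\qquad i=1,2.
$$

## VI. Conclusions

Entropic mirror averaging enforces consensus by itself in the directions that are suboptimal by more than about $L^2/(\lambda\rho)$. The multipliers of stochastic BPDMM are needed only in the remaining directions. This gives an $O(1/T)$ rate that adapts to sparsity and low rank, and a proven gap of $\ln n$ against $\sqrt n$ between entropic and quadratic augmentation.

Our lower bounds concern the methods named in Section V, not all distributed algorithms. It remains open whether the same adaptivity can be combined with an accelerated dependence on $\lambda$, and whether $\rho$ can be tuned without knowing the margin.

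## Appendix

We first verify (2). For $p>1$, it follows from $b^{p-2}\ge1$ on $(0,1]$. For the entropy, let $u$ and $v$ have eigenvalues $\alpha_k,\beta_l$ and orthonormal eigenvectors $q_k,r_l$. Then

$$
B(u,v)=\sum_{k,l}(q_k^\top r_l)^2\Big(\alpha_k\ln\frac{\alpha_k}{\beta_l}-\alpha_k+\beta_l\Big).
$$

The bracket is at least $\frac12(\alpha_k-\beta_l)^2$ by Taylor's formula. It is also at least $(\sqrt{\alpha_k}-\sqrt{\beta_l})^2$, because $\ln(\alpha/\beta)\ge2(1-\sqrt{\beta/\alpha})$. Summing with the weights $(q_k^\top r_l)^2$ gives both inequalities.

### A. Lemma 1

*Proof.* Define $y_i^t$ by step (b) for all nodes, selected or not. Put
$$h_i(v)=f_i(v)-f_i(u)+\langle(Q\mu^t)_i,v-u\rangle.$$
Applying (3) to step (c) gives, for $i\in\mathcal S_{t+1}$,
$$h_i(x_i^{t+1})+\rho B(u,x_i^{t+1})\le\rho B(u,y_i^t).$$
Applying (3) to step (b) and summing over all nodes gives
$$\sum_iB(u,y_i^t)\le D_u(x^t)-J(x^t).$$

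Let $W(t)=\ell_u(x^t,\mu^{t-1})+\rho D_u(x^t)$. Since $\sum_i(Q\mu^t)_i=0$,
$$W(t+1)=\sum_i\big[h_i(x_i^{t+1})+\rho B(u,x_i^{t+1})\big].$$
Each node is selected with probability $\omega$, so

$$
\begin{aligned}
\mathbb E_tW(t+1)&\le(1-\omega)\big(\ell_u(x^t,\mu^t)+\rho D_u(x^t)\big)+\omega\rho\big(D_u(x^t)-J(x^t)\big)\\
&=W(t)+\tau\|Qx^t\|_2^2-\omega\ell_u(x^t,\mu^t)-\omega\rho J(x^t).
\end{aligned}
$$

Step (a) gives

$$
\frac\omega{2\tau}\big(\|\mu^t-\mu\|_2^2-\|\mu^{t-1}-\mu\|_2^2\big)=\omega\langle\mu^t-\mu,Qx^t\rangle-\frac{\omega\tau}2\|Qx^t\|_2^2.
$$

Adding the last two displays proves (7). Under (6) we have $(1-\omega/2)\tau\le\omega\rho/4$, so (5) gives (8). Finally,

$$
\ell_u(x^t,\mu^{t-1})-\ell_u(x^t,\mu)=\langle\mu^{t-1}-\mu,Qx^t\rangle\ge-\frac\omega{4\tau}\|\mu^{t-1}-\mu\|_2^2-\frac\tau\omega\|Qx^t\|_2^2 .
$$

By (5) and $\tau/\omega\le\rho/2$, we have $\frac\tau\omega\|Qx^t\|_2^2\le\rho D_u(x^t)$. This proves (9). ∎

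### B. Lemma 2

*Proof.* Let $z_i=x_i^{1/2}$. By the second inequality in (2), and by (4),
$$\sum_i\|z_i-\hat z\|_2^2\le J(x)/\lambda.$$
Write $x_i-\hat z^2=z_i(z_i-\hat z)+(z_i-\hat z)\hat z$. The inequality $\|YZ\|_1\le\|Y\|_2\|Z\|_2$ gives

$$
\|\Pi(x_i-\hat z^2)\Pi\|_1\le\|z_i-\hat z\|_2\big(\|\Pi z_i\|_2+\|\Pi\hat z\|_2\big).
$$

Now $\sum_i\|\Pi z_i\|_2^2=M(x)$, and $m\|\Pi\hat z\|_2^2\le M(x)$ by convexity. By the Cauchy–Schwarz inequality,

$$
\sum_i\|\Pi(x_i-\hat z^2)\Pi\|_1\le2\sqrt{M(x)J(x)/\lambda}.
$$

By convexity, $m\|\Pi(\hat x-\hat z^2)\Pi\|_1$ obeys the same bound. The triangle inequality now gives the first claim. The second is the inequality of arithmetic and geometric means, since $(\delta/2)(\rho/4)=4L^2/\lambda$. ∎

### C. Lemma 3

*Proof.* Let $u^\circ$ attain the maximum in (10). By optimality there are $g_i\in\partial f_i(u^\circ)$ such that
$$\langle\hat g-\delta\Pi,\ v-u^\circ\rangle\ge0,\qquad v\in\mathcal X.$$
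Assumption 1(b) gives $\|g_i\|_\infty\le L$. The subgradient inequality, followed by the choice $v=\hat x$, yields

$$
\begin{aligned}
G(x)/m&\ge F(u^\circ)+\langle\hat g,\hat x-u^\circ\rangle-F^\star+\eta\\
&\ge F(u^\circ)+\delta\langle\Pi,\hat x-u^\circ\rangle-F^\star+\eta=\delta\langle\Pi,\hat x\rangle .
\end{aligned}
$$

Thus $G\ge\delta M$, and Lemma 2 gives $LA\le R$.

Put $b_i=g_i-\Pi g_i\Pi=(I-\Pi)g_i+\Pi g_i(I-\Pi)$. The two summands are orthogonal in the Frobenius inner product. Each has rank at most $s$ and operator norm at most $L$. Hence $\|b_i\|_2^2\le2sL^2$ and $\|b_i\|_\infty\le2L$.

Define $\mu^\circ=-Q^\dagger b$. Then $\|\mu^\circ\|_2^2\le2msL^2/\lambda^2$ and
$$\langle\mu^\circ,Qx\rangle=-\sum_i\langle b_i,x_i-\hat x\rangle.$$
Since $\mathcal X$ has diameter at most $2$ in $\|\cdot\|_1$, we obtain $\ell(x,\mu^\circ)\ge-2mL-4mL$. Moreover,

$$
\ell(x,\mu^\circ)+m\eta=G(x)+\sum_i\langle g_i,\Pi(x_i-\hat x)\Pi\rangle\ge G(x)-LA(x)\ge G(x)-R(x).
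$$

Adding $\frac\rho2J(x)$ and using $G+\frac\rho2J=2R$ proves (11). ∎

### D. Theorem 1

*Proof.* Center $V$ at $(x^\star,\mu^\circ)$. Since $\mu^{-1}=0$,
$$V(0)\le2mL+m\rho\Theta+\frac{\omega msL^2}{\tau\lambda^2}.$$
Sum (8) over $t=0,\dots,T-1$ and apply (11). Bound $V(T)$ from below by (9) and $\ell(\cdot,\mu^\circ)\ge-6mL$. After division by $\omega$,

$$
\sum_{t=0}^{T-1}\mathbb ER(x^t)+\frac1{4\tau}\mathbb E\|\mu^{T-1}-\mu^\circ\|_2^2\le mT\varepsilon_T. \tag{17}
$$

All terms on the left are nonnegative. Since also $\|\mu^\circ\|_2^2\le2m\tau T\varepsilon_T$,
$$\mathbb E\|\mu^{T-1}\|_2^2\le(2+\sqrt2)^2m\tau T\varepsilon_T\le12m\tau T\varepsilon_T.$$
The functions $G$ and $A$ are convex, so (11) and (17) give

$$
\mathbb EG(\bar x^T)\le2m\varepsilon_T,\qquad L\,\mathbb EA(\bar x^T)\le m\varepsilon_T. \tag{18}
$$

Let $d_i=\bar x_i^T-\bar u^T$. The matrix $d_i-\Pi d_i\Pi$ has rank at most $2s$ and Frobenius norm at most $\|d_i\|_2$. Also,
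$$\|d\|_2\le\frac{\|Q\bar x^T\|_2}{\lambda}=\frac{\|\mu^{T-1}\|_2}{\lambda\tau T}.$$
Therefore

$$
L\,\mathbb E\sum_i\|d_i-\Pi d_i\Pi\|_1\le\frac{L\sqrt{2sm}\,\sqrt{12m\tau T\varepsilon_T}}{\lambda\tau T}
=m\sqrt{24\,\varepsilon_T\,\frac{sL^2}{\tau\lambda^2T}}\le5m\varepsilon_T .
$$

Together with (18), this gives $L\,\mathbb E\sum_i\|d_i\|_1\le6m\varepsilon_T$.

Finally, use in turn the Lipschitz property of $F$, that of each $f_i$, and the definition of $G$:

$$
\begin{aligned}
\sum_iF(\bar x_i^T)&\le\sum_if_i(\bar u^T)+L\sum_i\|d_i\|_1\\
&\le\sum_if_i(\bar x_i^T)+2L\sum_i\|d_i\|_1\\
&\le mF^\star+G(\bar x^T)+3L\sum_i\|d_i\|_1 .
\end{aligned}
$$

The expectation of the right side is at most $mF^\star+20m\varepsilon_T$. ∎

### E. Theorem 2

Let $\Lambda_t$ be the $m\times m$ diagonal indicator matrix of $\mathcal S_t$. We need the following estimate.

**Lemma 4.** *Consider stacks with entries in any Euclidean space, with $v^0=0$ and*
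$$v^{t+1}=(I-\Lambda_{t+1}Q)v^t+r^{t+1}.$$
*Suppose that $r^t$ is determined by $\mathcal S_1,\dots,\mathcal S_t$, that $\sum_ir_i^t=0$, and that $\|r^t\|_2\le\beta$. Then $\mathbb E\|v^t\|_2^2\le8\beta^2t/(\omega^2\lambda^3)$.*

*Proof.* Write $|v|^2=\langle v,Qv\rangle$. Since $Q\preceq I$,
$$|v-\Lambda_{t+1}Qv|^2\le|v|^2-\|\Lambda_{t+1}Qv\|_2^2.$$
For fixed $v$, the right side has expectation $|v|^2-\omega\|Qv\|_2^2\le(1-\omega\lambda)|v|^2$. Minkowski's inequality and induction give $(\mathbb E|v^t|^2)^{1/2}\le2\beta/(\omega\lambda)$. Hence
$$\mathbb E\sum_i\|v_i^t-\hat v^t\|_2^2\le\frac{4\beta^2}{\omega^2\lambda^3}.$$

The increment $\hat v^{t+1}-\hat v^t=-\frac1m\sum_{i\in\mathcal S_{t+1}}(Qv^t)_i$ has conditional mean zero and squared norm at most $|v^t|^2/m$. Thus $m\,\mathbb E\|\hat v^t\|_2^2\le4\beta^2t/(\omega\lambda)^2$. Adding the two bounds proves the claim for $t\ge1$, and the case $t=0$ is trivial. ∎

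*Proof of Theorem 2.* Solving steps (b) and (c) shows that $x_i^t\propto\exp(-\theta_i^t/\rho)$, where
$$\theta^0=0,\qquad\theta^{t+1}=\theta^t+\Lambda_{t+1}(c+Q\mu^t-Q\theta^t).$$
Put $h=Q^\dagger c$, so that $c_i=\hat c+(Qh)_i$ and $\|h_i\|_\infty\le L\sqrt m/\lambda$. Define
$$\xi_i^t=\theta_i^t-\omega t\hat c,\qquad w^t=\xi^t-\mu^t-h.$$
Then $w^0=-h$ and

$$
w^{t+1}=(I-\Lambda_{t+1}Q)w^t+\big((\Lambda_{t+1}-\omega I)\mathbf 1\big)\otimes\hat c-\tau Qx^{t+1}.
$$

By linearity, $w^t$ is the sum of three responses.

1. The response to $w^0$ has entries bounded by $L\sqrt m/\lambda$, because each $I-\Lambda_tQ$ is row stochastic.
2. The response to the first input is $v^t\otimes\hat c$, where $v^t$ is a stack of scalars covered by Lemma 4 with $\beta=\sqrt m$. Here $\|\hat c\|_\infty\le L$.
3. The response to the second input is covered by Lemma 4 with $\beta=\tau\sqrt m$.

To bound $\mu^t$, center $V$ at $(\mathbf 1/n,0)$. Then $V(0)=0$ and $\ell_u(\cdot,0)\ge-2mL$, so (8) and (9) give
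$$\mathbb E\|\mu^t\|_2^2\le8mL\tau(t+2)/\omega.$$
None of these bounds involves $n$. Since $\xi^t=w^t+\mu^t+h$ and $\tau\le\rho$, this proves (14).

Let $\zeta_t=\max_i\|\xi_i^t\|_\infty$. Comparing the weights of the coordinates in (14) gives

$$
\frac\Delta n\,e^{-(\omega\Delta t+2\zeta_t)/\rho}\le F(x_i^t)-F^\star\le2Ln\,e^{-(\omega\Delta t-2\zeta_t)/\rho}.
$$

By Markov's inequality, $\mathbb P(\zeta_t>\omega\Delta t/4)\le4C/(\omega\Delta\sqrt t)$, and $\zeta_t/t\to0$ in probability. The remaining claims follow. ∎

### F. Theorem 3

*Proof of (a).* Here $\delta=1/3$, so $\eta=0$ for $\Pi=I-e_0e_0^\top$. The upper bounds follow from Theorem 1.

Let $\mu$ be a Lagrange multiplier, and let $\nu=(Q\mu)_1=-(Q\mu)_2$. If $a[k]=1$, testing $\ell\ge0$ at $(e_k,e_0)$ gives $\nu[k]-\nu[0]\ge1/3$. If $a[k]=-1$, testing at $(e_0,e_k)$ gives $\nu[0]-\nu[k]\ge1/3$. Summing, $\langle a,\nu\rangle\ge2N/3$. Since $\|a\|_2^2=2N$,
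$$\|\mu\|_2^2\ge\|Q\mu\|_2^2=2\|\nu\|_2^2\ge4N/9. \qquad∎$$

In (b) and (c), all minimizers are unique. By symmetry, every iterate is therefore constant on each of the two blocks of size $N$, and its entries there are at most $1/N$. Since $Q^2=Q$, we also have

$$
(Q\mu^t)_{1,2}=\pm\frac\tau2\sum_{r=0}^t(x_1^r-x_2^r). \tag{19}
$$

In both parts it suffices to show that $\hat x^t[0]$ is at most $1/2$, in expectation for (b).

*Proof of (b).* Suppose first that $\rho\ge128T$. Center $V$ at $(u,0)$ with $u=\mathbf 1/n$. Then $V(0)=0$ and $\ell_u(\cdot,0)\ge-4$. By (5) and the bound on $\tau$, the last two terms of (7) have a nonpositive sum. Hence $\mathbb EV(t)\le4t$.

Minimizing $V(t)$ over $\mu^{t-1}$, and using $\tau/\omega\le\rho$ and (2), gives

$$
V(t)\ge-4+\frac\rho2\Big(\sum_i\|x_i^t-u\|_2^2-\|Qx^t\|_2^2\Big)=-4+\rho\|\hat x^t-u\|_2^2 .
$$

For $t\le T$ we obtain $\mathbb E\|\hat x^t-u\|_2^2\le8T/\rho\le1/16$. Thus $\mathbb E\hat x^t[0]\le1/n+1/4\le1/2$.

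Now suppose that $\rho<128T$. Let $\psi(b)=b^{p-1}/(p-1)$, so that $\nabla\phi_p$ applies $\psi$ entrywise. The bound on $T$, together with $\tau\le\rho$, implies
$$\tau T\le N/6,\qquad\rho\,\psi(1/N)\le1/6.$$
We show by induction that all entries of $x^t$ are at most $1/N$ for $t\le T$. Assume this up to some $t<T$. By (19), the entries of $Q\mu^t$ are at most $1/12$ in absolute value.

Let $i$ be a selected node, and choose $k$ with $c_i[k]=-1/3$. If $y_i^t[0]>0$, moving mass from coordinate $0$ to coordinate $k$ is feasible in step (b). Optimality then gives

$$
\psi(y_i^t[0])-\psi(y_i^t[k])\le\sum_jP_{ij}\big(\psi(x_j^t[0])-\psi(x_j^t[k])\big)\le\psi(1/N).
$$

If $y_i^t[0]=0$, the left side is nonpositive, so the final bound holds as well. If $x_i^{t+1}[0]>0$, the same variation in step (c) gives

$$
\rho\big(\psi(x_i^{t+1}[0])-\psi(x_i^{t+1}[k])\big)\le\frac16-\frac13+\frac2{12}=0 .
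$$

In either case $x_i^{t+1}[0]\le x_i^{t+1}[k]\le1/N$. This completes the induction, and $1/N\le1/2$. ∎

*Proof of (c).* We show by induction that all entries are at most $3/N$ up to time $T$. Assume this up to some $t<T$. By (19), at every time $r\le t$ the multiplier term in the local step has entries of absolute value at most $3\tau(r+2)/(2N)$, with or without extrapolation.

Choose $k$ with $c_i[k]=-1/3$. The quantity $\ln(x_i[0]/x_i[k])$ starts at zero, and at time $r$ it increases by at most $3(r+2)/N\le6T/N$. At time $t+1$ it is therefore at most $6T^2/N\le1$. Hence $x_i^{t+1}[0]\le3x_i^{t+1}[k]\le3/N$. Since $N\ge6T^2\ge6$, this is at most $1/2$. ∎

### G. Theorem 4 and Corollary 2

*Proof of Theorem 4.* All subgradients of $f_1$ and $f_2$ have entries in $[-1,1]$, so $L=1$. By the triangle inequality,

$$
F(u)\ge\gamma(1-u[0])+\frac\gamma2\Big(u[0]-\frac1n\Big)=F(e_0)+\frac\gamma2(1-u[0]).
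$$

This gives $x^\star=e_0$ and the margin. Since $x_i^0[0]=1/n$, we have $\Theta=\ln n$ and $F(x_i^0)-F^\star\ge\gamma/3$.

Assume that $x^r=x^0$ for all $r\le t$, where $t<T$. At the point $x_1^0$, the smooth part of the local objective of node 1 has gradient
$$(Q\mu^t)_1+\rho(\ln x_1^0-\ln y_1^t).$$
Up to a multiple of $\mathbf 1$, this equals $\beta a$, where

$$
\beta=\frac{\tau(t+1)\lambda^2\gamma}{n}+\frac{\rho\lambda}2\ln\frac{1+\gamma}{1-\gamma}\le\frac14+2\rho\lambda\gamma\le\frac12 .
$$

Both absolute values in $f_1$ vanish at $x_1^0$. Since $0\le\beta\le1/2$,

$$
-\beta a=-\beta(a+\gamma e_0)+2\beta\cdot\frac\gamma2e_0\in\partial f_1(x_1^0).
$$

Thus $x_1^0$ is the unique solution of the local problem. The same argument with $-a$ in place of $a$ applies to node 2. Hence $x^{t+1}=x^0$. ∎

*Proof of Corollary 2.* If $\rho\le1/(16\lambda\Delta)$, apply Theorem 4 with $\gamma=2\Delta$. Its hypothesis holds because $\tau\le\rho$, $\lambda\le1$ and $T\le n$. The error is at least $2\Delta/3$.

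Otherwise take $f_1(u)=f_2(u)=1-u[0]$, which has margin $1$, and start from the uniform vector. The two nodes stay equal, $\mu^t=0$, and
$$x_i^t[0]=\frac1{1+(n-1)e^{-t/\rho}}.$$
The error is at least $1/2$ while $t\le\rho\ln(n-1)$. The time average therefore has error at least $\frac12\min\{1,\rho\ln(n-1)/T\}$, and $\rho>1/(16\lambda\Delta)$ gives the claim. ∎
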